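\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\wt}{\widetilde}

\title{Strong Stability of Sampled-data Systems: An Exact Condition for a Class of Single-input Plants with Normal Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a single-input linear system on a complex Hilbert space be strongly stabilizable by bounded state feedback. Does every strongly stabilizing feedback continue to work when it is implemented by a sufficiently fast sample-and-hold? We settle this question when the generator $A$ is similar to a normal operator whose spectrum, apart from finitely many points, lies in the left half-plane and approaches the imaginary axis only nontangentially at the origin. The control vector $b$ may be unbounded, to an extent that covers boundary control when the semigroup is holomorphic. The answer is yes if and only if the fraction of $\|(r-A)^{-1}b\|^2$ carried by the spectral shell $r\le|\lambda|<2r$ tends to zero as $r\downarrow0$. Under this condition, the sampling may be aperiodic and delayed. Without it, there is a strongly stabilizing, possibly nonreal, feedback for which every sufficiently small sampling period produces exponentially growing solutions. For Riesz-spectral systems, this replaces the assumption $b\in\ran(A)$ in a theorem of Wakaiki by the optimal condition on the plant.
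\end{abstract}

\section{Introduction}
Consider the plant
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bu(t),\quad t\ge0;\qquad x(0)=x^0\in X,
\end{equation}
where $A$ generates a strongly continuous semigroup on a complex Hilbert space $X$ and $Bu=bu$ for $u\in\C$. Let $F$ be a bounded linear functional such that all solutions tend to zero under the feedback $u(t)=Fx(t)$. A digital implementation of this feedback applies instead the input
\begin{equation}\label{eq:hold}
u(t)=Fx(t_k),\qquad t_k\le t<t_{k+1},
\end{equation}
where $0=t_0<t_1<\cdots$ and $t_k\to\infty$. We ask for which plants all solutions still tend to zero, whichever such $F$ is used, once the gaps $t_{k+1}-t_k$ are small enough.

For exponential stability and periodic sampling, positive results were obtained in \cite{LRT,RT06} and counterexamples in \cite{RT02}. Aperiodic sampling of exponentially stabilizing boundary feedback for parabolic equations is treated in \cite{KK}. The question for strong stability was raised in \cite{RTopen}.

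The work closest to ours is that of Wakaiki \cite{W21}. There $A$ is a Riesz-spectral operator whose eigenvalues accumulate at the origin within a sector, $b\in X$, and $t_k=k\tau$. Strong stability is shown to survive for small $\tau$ under several further hypotheses, the essential one being $b\in\ran(A)$. The sequel \cite{W23} deals with eigenvalues that approach the imaginary axis at infinity. It excludes spectrum at the origin and is complementary to both \cite{W21} and this paper. Range conditions also occur in the perturbation theory of strongly stable semigroups \cite{P14}. These results give sufficient conditions, and they leave open whether sampling requires any restriction on $b$ at the origin.

We determine the exact restriction. We keep the hypothesis of \cite{W21} on the location of the spectrum, but $A$ may be any operator similar to a normal one, and $B$ may be unbounded (Assumption~\ref{ass}). Let $E_r$ be the spectral projection of $A$ for the shell $\{r\le|\lambda|<2r\}$. For a strongly stabilizable plant in this class, we prove that every strongly stabilizing feedback survives fast sampling if and only if
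\begin{equation}\label{eq:Sintro}
\lim_{r\downarrow0}\frac{\|E_r(r-A)^{-1}b\|}{\|(r-A)^{-1}b\|}=0.
\end{equation}
If \eqref{eq:Sintro} holds, then irregular sampling and small time-varying delays are tolerated as well, and the sampled trajectories approximate the continuous-time ones uniformly on $[0,\infty)$. If it fails, then a single strongly stabilizing feedback becomes exponentially unstable for all small periods.

The condition is strictly weaker than $b\in\ran(A)$, and it is not monotone in the size of $b$. For $A=\operatorname{diag}(-1/n)$ on $\ell^2$, it holds for $b_n=n^{-p}$ with $p\ge3/2$, fails for $1/2<p<3/2$, and holds again for $b_n=n^{-1/2}/\log(n+1)$.

The key observation is that under \eqref{eq:Sintro}, boundedness of the closed-loop semigroup forces a sectorial resolvent estimate at the origin. Its proof adapts Poincar\'e's argument for linear recurrences \cite{Poin}. We then regard sampling as a delay error and close a small-gain loop, a viewpoint familiar from \cite{FSR,Mirkin}. The convolution estimates needed for this in the absence of exponential decay are proved below. As in \cite{P14,W21}, we work with the rank-one resolvent formula. The converse draws on spectrum assignment by infinite products \cite{Sun} and on the use of rank-one perturbations to create a sequence of badly placed eigenvalues \cite{AB06}.

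Section~\ref{sec:sys} describes the system, collects basic facts, and states the main result. Section~\ref{sec:res} establishes the resolvent estimate, and Section~\ref{sec:pres} derives robustness from it. Section~\ref{sec:loss} constructs the fragile feedback, completes the proof of the main result, and gives examples. Section~\ref{sec:conc} contains concluding remarks.

\subsection*{Notation and terminology}
We write $\C_\alpha:=\{\lambda:\re\lambda>\alpha\}$, $\D_r:=\{\lambda:|\lambda|<r\}$, and $\Sigma_\theta:=\{\lambda\ne0:|\arg\lambda|<\theta\}$. The spectrum, resolvent set, and resolvent of $A$ are $\sigma(A)$, $\rho(A)$, and $R(\lambda,A)$. A hat denotes the Laplace transform, and $*$ denotes convolution on $[0,\infty)$. The positive constants $C,c$ may change from line to line. They may depend on $A,B,F$ and on fixed auxiliary parameters, but not on running variables, initial states, or the sampling. We write $P\asymp Q$ if $cQ\le P\le CQ$. A semigroup or a system is \emph{strongly stable} if all its trajectories tend to zero in norm.

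\section{Infinite-dimensional sampled-data system}\label{sec:sys}
Let $A$ be similar to a normal operator on a separable complex Hilbert space $X$. Passing to an equivalent norm affects none of our results. By the spectral theorem, we may therefore assume that
\[
X=L^2(\Omega,\nu),\qquad Ax=ax,\qquad Bu=bu,\qquad Fx=\int fx\,d\nu .
\]
Here $\nu$ is $\sigma$-finite, $a:\Omega\to\sigma(A)$ and $b:\Omega\to\C$ are measurable, and $f\in X$. Feedback operators are always bounded. Riesz-spectral systems correspond to $\Omega=\mathbb N$ with counting measure, $a(n)$ being the $n$th eigenvalue. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The plant has the above form and satisfies:
\begin{itemize}
\item[(H1)] for some $\alpha>0$ and $0<\delta<\pi/2$, the set $\Lambda:=\C_{-\alpha}\cap\Sigma_{\pi/2+\delta}$ contains only finitely many points of $\sigma(A)$;
\item[(H2)] $b\ne0$ and $b/(1+|\re a|)\in X$.
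\end{itemize}
\end{assumption}

Every nonzero $b\in X$ satisfies (H2). If $A$ generates a holomorphic semigroup, then $1+|\re a|\asymp1+|a|$, and (H2) admits every nonzero $b$ in the extrapolation space $X_{-1}$. We may always decrease $\delta$. By (H1), there is $L>0$ such that
\begin{equation}\label{eq:L}
\re a\le-\alpha\quad\text{wherever }|a|>L.
\end{equation}

A \emph{sampling law with lag $\tau$} is a measurable function $\varsigma:[0,\infty)\to[0,\infty)$ with $t-\tau\le\varsigma(t)\le t$. We study the system
\begin{equation}\label{eq:SD}
\dot x(t)=Ax(t)+BFx(\varsigma(t)),\quad t\ge0;\qquad x(0)=x^0\in X.
\end{equation}
This covers \eqref{eq:hold} whenever $t_{k+1}-t_k\le\tau$, and it also covers time-varying delays.

For a locally bounded measurable input $u$, the solution of \eqref{eq:plant} is understood as
\begin{equation}\label{eq:mild}
x(t)=e^{ta}x^0+b\int_0^te^{(t-s)a}u(s)\,ds .
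\end{equation}
On bounded time intervals, $|x(t)|$ is dominated by a multiple of $|x^0|+|b|/(1+|\re a|)$. Hence $x$ is continuous in $X$; compare \cite{JNPS}. The output $y:=Fx$ of \eqref{eq:SD} has to solve
\[
y(t)=F(e^{ta}x^0)+\big(g*(y\circ\varsigma)\big)(t),\qquad g(t):=\int fbe^{ta}\,d\nu .
\]
For large $\gamma$, we have $\int_0^\infty e^{-\gamma t}|g(t)|\,dt\le\int|fb|/(\gamma-\re a)\,d\nu<1$. The contraction principle for the norm $\sup_te^{-\gamma t}|y(t)|$ shows that \eqref{eq:SD} has a unique solution. It is exponentially bounded and depends linearly and continuously on $x^0$.

For $\varsigma(t)=t$, the solutions form a strongly continuous semigroup $(T_{BF}(t))_{t\ge0}$. For periodic sampling, $\varsigma(t)=\tau\lfloor t/\tau\rfloor$, they satisfy $x(k\tau)=\Delta(\tau)^kx^0$, where
\[
\Delta(\tau)x:=e^{\tau a}x+\Big(b\int_0^\tau e^{sa}\,ds\Big)Fx .
\]

\begin{definition}
The feedback $F$ is \emph{strongly stabilizing} if $(T_{BF}(t))_{t\ge0}$ is strongly stable. The plant is \emph{strongly stabilizable} if such an $F$ exists.
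\end{definition}

We use the following form of the Arendt--Batty--Lyubich--V\~u theorem.

\begin{theorem}[\cite{AB88,LV}]\label{thm:ABLV}
A uniformly bounded strongly continuous semigroup on a Hilbert space is strongly stable if its generator has no eigenvalues on $i\R$ and at most countably many spectral points on $i\R$.
\end{theorem}

\subsection{Basic facts on the closed-loop system}
For $\lambda\in\rho(A)$, put
\[
v(\lambda):=\frac b{\lambda-a}\in X,\qquad w(\lambda):=FR(\lambda,A),\qquad \chi(\lambda):=1-\int\frac{fb}{\lambda-a}\,d\nu .
\]
We call $\chi$ the \emph{characteristic function} of $f$. Where $\chi(\lambda)\ne0$, define
\begin{equation}\label{eq:RF}
R_F(\lambda):=R(\lambda,A)+\frac{v(\lambda)w(\lambda)}{\chi(\lambda)} .
\end{equation}
Direct substitution shows that $FR_F=w/\chi$ and $R_F(\lambda)=R(\lambda,A_F)$, where $A_Fx:=ax+bFx$ with domain $\{x\in X:ax+bFx\in X\}$. If $x$ solves \eqref{eq:plant} with an exponentially bounded input $u=Fx+\xi$, then for large $\re\lambda$,
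\begin{equation}\label{eq:Laplace}
\hat x=R_Fx^0+\frac v\chi\,\hat\xi,\qquad F\hat x=\frac{wx^0}\chi+\Big(\frac1\chi-1\Big)\hat\xi .
\end{equation}
In particular, $A_F$ generates $(T_{BF}(t))_{t\ge0}$.

For $\lambda\in\C_{-\alpha/2}$ with $|\lambda|\ge L+1$, we have $|\lambda-a|\ge c(1+|\re a|)$. By dominated convergence,
\begin{equation}\label{eq:infty}
R(\lambda,A)=O(1),\quad v(\lambda)\to0,\quad\chi(\lambda)\to1\qquad(|\lambda|\to\infty,\ \lambda\in\C_{-\alpha/2}).
\end{equation}
By (H1), the functions $v,w,\chi,R_F$ are meromorphic on $\Lambda$. A point of $\Lambda$ that is not a pole of $R_F$ belongs to $\rho(A_F)$, because resolvents blow up near the spectrum.

To describe the behavior at the origin, set
\[
\theta:=\frac{\pi+\delta}2,\qquad S_\eta:=\{\lambda:0<|\lambda|\le\eta,\ |\arg\lambda|\le\theta\},\qquad N_z(r):=\Big\|\frac z{r+|a|}\Big\|\quad(z=b,f).
\]
The function $N_z(r)$ is nonincreasing, and $rN_z(r)$ is nondecreasing. For small $\eta$, (H1) implies that $|\lambda-a|\asymp|\lambda|+|a|$ for $\lambda\in S_\eta$. Thus
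\begin{equation}\label{eq:zero}
\|R(\lambda,A)\|\le\frac C{|\lambda|},\qquad\|v(\lambda)\|\asymp N_b(|\lambda|),\qquad\|w(\lambda)\|\asymp N_f(|\lambda|)\qquad(\lambda\in S_\eta).
\end{equation}

\begin{lemma}\label{lem:poles}
If $F$ is strongly stabilizing, then $\ran(A_F)$ is dense, and $R_F$, $w/\chi$, $v/\chi$, and $1/\chi$ have no poles in $\overline{\C_0}\setminus\{0\}$.
\end{lemma}
\begin{proof}
On $\C_0$, the function $R_F$ is the Laplace transform of $T_{BF}$ and has no poles. Strong stability gives $rR_F(r+i\omega)x\to0$ as $r\downarrow0$ for all $x\in X$ and $\omega\in\R$. This excludes a pole at $i\omega\ne0$. For $\omega=0$, it gives $x=-\lim_{r\downarrow0}A_FR_F(r)x$, so the range is dense.

The function $z:=v/\chi$ satisfies $(\lambda-a)z(\lambda)-bFz(\lambda)=b$. For a fixed large $\lambda_0$, it follows that $z(\lambda)=z(\lambda_0)+(\lambda_0-\lambda)R_F(\lambda)z(\lambda_0)$. Together with $w/\chi=FR_F$ and $1/\chi=1+Fz$, this proves the remaining claims.
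\end{proof}

The next lemma isolates the high frequencies, and with them the unboundedness of $B$, in an exponentially decaying model.

\begin{lemma}\label{lem:model}
For every $F$, there are functions $j(t)$ on $\Omega$, pointwise continuous in $t\ge0$, such that $|j(t)|\le Ce^{-\alpha t}$ and $bJ\in X$, where $J:=\int_0^\infty e^{\alpha t/2}|j(t)|\,dt$. They can be chosen so that
\[
\wt v:=b\hat\jmath,\qquad\wt wx:=F(\hat\jmath x),\qquad\wt\chi:=1-F\wt v,\qquad\wt Rx:=\hat\jmath x+\wt v\,\wt wx/\wt\chi
\]
have the following properties.
\begin{itemize}
\item[a)] The functions $1/\wt\chi$, $\wt v$, $\wt w$, and $\wt R$ are bounded and holomorphic on $\C_{-\alpha/2}$. As $|\lambda|\to\infty$ in this half-plane, the following differences are $O(|\lambda|^{-3})$:
\begin{equation}\label{eq:diff}
\frac1\chi-\frac1{\wt\chi},\qquad\frac w\chi-\frac{\wt w}{\wt\chi},\qquad\frac v\chi-\frac{\wt v}{\wt\chi},\qquad R_F-\wt R .
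\end{equation}
\item[b)] The functions $1/\wt\chi-1$, $\wt w/\wt\chi$, and $\wt R$ are the Laplace transforms of functions $\wt h$, $\wt Y$, and $\wt T$, respectively. Here $\int_0^\infty e^{\alpha t/2}|\wt h(t)|\,dt\le1$, $\wt Y$ is norm continuous with $\|\wt Y(t)\|\le Ce^{-\alpha t/2}$, and $\wt T$ is strongly continuous and uniformly bounded.
\end{itemize}
\end{lemma}
\begin{proof}
Take $L$ as in \eqref{eq:L} and $\kappa\ge\max\{L,2\alpha\}$, and set
\[
j(t):=e^{ta}\ \text{ on }\{|a|>L\},\qquad j(t):=e^{-\kappa t}\big(1+(a+\kappa)t\big)\ \text{ on }\{|a|\le L\}.
\]
Then $J\le2/|\re a|$ on the first set and $J\le10/\kappa$ on the second, so $bJ\in X$. Enlarging first $L$ and then $\kappa$, we obtain $\int|fb|J\,d\nu\le1/2$. In particular, $|\wt\chi|\ge1/2$ on $\C_{-\alpha/2}$. The difference $(\lambda-a)^{-1}-\hat\jmath(\lambda)$ vanishes on the first set. On the second, where $b$ is square integrable, it equals $(a+\kappa)^2(\lambda+\kappa)^{-2}(\lambda-a)^{-1}$. With \eqref{eq:infty}, this gives a).

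For b), let $\wt g(t):=\int fbj(t)\,d\nu$ and $Y_0(t)x:=F(j(t)x)$. Then $\int_0^\infty e^{\alpha t/2}|\wt g|\,dt\le1/2$, and $Y_0$ is norm continuous by dominated convergence. The required functions are
\[
\wt h:=\sum_{n\ge1}\wt g^{\,*n},\qquad\wt Y:=Y_0+\wt h*Y_0,\qquad\wt T(t)x:=j(t)x+b\,(j*\wt Yx)(t).\qedhere
\]
\end{proof}

If one of the functions $M$ in \eqref{eq:diff} has no poles in $\C_0$, its inverse Laplace transform is $(2\pi i)^{-1}\int_{1+i\R}e^{\lambda t}M(\lambda)\,d\lambda$. This is a $C^1$ function that vanishes at $t=0$, and it may be differentiated under the integral sign. We will move the line of integration to the following contours. For small $\eta\le\min\{1,\alpha/4\}$, let
\[
\beta:=\eta|\cos\theta|,\qquad\Lambda_\eta:=\C_{-\beta}\cap\Sigma_\theta,\qquad r(t):=\frac\eta{1+t}.
\]
Let $\Gamma$ be the boundary of $\Lambda_\eta$, oriented upward. It consists of the segments $[0,\eta e^{\pm i\theta}]$ and two vertical half-lines. For $0<r\le\eta$, let $\Gamma_r$ be the boundary of $\Lambda_\eta\setminus\overline{\D_r}$. Estimating the arc and the segments separately gives
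\begin{equation}\label{eq:length}
\int_{\Gamma_r\cap S_\eta}|e^{\lambda t}|\,|d\lambda|\le Cr\qquad\text{if }t\ge0\text{ and }r(t)/4\le r\le r(t).
\end{equation}

\subsection{Main result}
We say that the plant satisfies the \emph{shell condition} if
\begin{equation}\label{eq:S}\tag{S}
\int_{\{r\le|a|<2r\}}|b|^2\,d\nu=o\big(r^2N_b(r)^2\big)\qquad(r\downarrow0).
\end{equation}
Since $|r-a|\asymp r+|a|$ for small $r$, this is the same as \eqref{eq:Sintro}.

\begin{theorem}\label{thm:main}
Let the plant satisfy Assumption~\ref{ass} and be strongly stabilizable.
\begin{itemize}
\item[a)] Suppose that \eqref{eq:S} holds. For every strongly stabilizing $F$ and every $\epsilon>0$, there is $\tau^*>0$ such that, for every sampling law with lag $\tau^*$, the system \eqref{eq:SD} is strongly stable and
\begin{equation}\label{eq:approx}
\sup_{t\ge0}\|x(t)-T_{BF}(t)x^0\|\le\epsilon\|x^0\|\qquad\forall x^0\in X.
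\end{equation}
\item[b)] Suppose that \eqref{eq:S} fails. Then there are a strongly stabilizing $F$ and $\tau^*>0$ such that, for every period $\tau\in(0,\tau^*)$, the periodically sampled system has exponentially growing solutions.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:compare}
If $N_b$ is bounded, then $\int_{\{a\ne0\}}|b/a|^2\,d\nu<\infty$ by monotone convergence. The left side of \eqref{eq:S} is then $o(r^2)$, so \eqref{eq:S} holds. This is the case if $b\in\ran(A)$.

Hence part a) contains \cite[Theorem~2.10]{W21}, apart from the trivial case $b=0$. Of the hypotheses (A1)--(A6) there, (A1) gives (H1), (A4) makes $F$ strongly stabilizing, and (A5) says that $b\in\ran(A)$. The other three are not needed. The feedback in part b) satisfies (A4), as Theorem~\ref{thm:loss} shows.
\end{remark}

\section{Resolvent and feedback}\label{sec:res}
We begin by showing that the shell condition makes every bounded closed loop sectorial at the origin.

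\begin{theorem}\label{thm:res}
Suppose that Assumption~\ref{ass} and \eqref{eq:S} hold and that $(T_{BF}(t))_{t\ge0}$ is uniformly bounded. Then, for some $\eta>0$, we have $S_\eta\subset\rho(A_F)$ and $\|R(\lambda,A_F)\|\le C/|\lambda|$ on $S_\eta$.
\end{theorem}

The shell condition enters through the following smoothed version.

\begin{lemma}\label{lem:smooth}
If \eqref{eq:S} holds, then $\big\|r|a|\,b/(r+|a|)^3\big\|=o(N_b(r))$ as $r\downarrow0$.
\end{lemma}
\begin{proof}
Fix $n\in\mathbb N$. Outside $\{2^{-n}r\le|a|<2^nr\}$, we have $r|a|/(r+|a|)^2\le2^{-n}$. This part contributes at most $4^{-n}N_b(r)^2$ to the squared norm. The remaining set consists of $2n$ shells $\{s\le|a|<2s\}$, and $sN_b(s)\le2^nrN_b(r)$ for each of them. The integrand is at most $|b|^2/r^2$, so by \eqref{eq:S} these shells contribute $o(N_b(r)^2)$. Let $r\downarrow0$ and then $n\to\infty$.
\end{proof}

The second lemma says that a function which is nearly quadratic on every small annulus is nearly a monomial there. Put $Q:=\{z:1/4\le|z|\le1,\ |\arg z|\le\theta\}$.

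\begin{lemma}\label{lem:Poincare}
Let $H$ be holomorphic on a neighborhood of $S_\eta$ and nonzero on $(0,\eta]$. Suppose that $r^3H'''(rz)=o(|H(r)|)$ as $r\downarrow0$, uniformly for $z\in Q$. Then $|H(\lambda)|/|H(|\lambda|)|\to1$ as $\lambda\to0$ in $S_\eta$.
\end{lemma}
\begin{proof}
For large $n$, let $H_n(z):=H(2^{-n}z)$, and let $P_n(z)=\sum_{l=0}^2c_{n,l}z^l$ be its second-order Taylor polynomial at $z=1$. Put $M_n:=\max_l|c_{n,l}|\ge|H_n(1)|/3>0$. Integrating $H_n'''$ three times along paths of bounded length in $Q$ gives $H_n-P_n=o(M_n)$ uniformly on $Q$.

Since $H_{n+1}(z)=H_n(z/2)$, we have $P_{n+1}(z)-P_n(z/2)=o(M_n+M_{n+1})$ on $[1/2,1]$. The same estimate holds for the coefficients of this polynomial. Hence $M_{n+1}=O(M_n)$ and
\begin{equation}\label{eq:rec}
c_{n+1,l}=2^{-l}c_{n,l}+o(M_n),\qquad l=0,1,2.
\end{equation}
Choose $l_n$ with $|c_{n,l_n}|=M_n$. For large $n$, \eqref{eq:rec} gives $|c_{n+1,l}|<|c_{n+1,l_n}|$ whenever $l>l_n$. Thus $l_{n+1}\le l_n$, and $l_n$ is eventually equal to some $m$.

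For $l\ne m$, the ratios $q_n:=|c_{n,l}/c_{n,m}|\le1$ satisfy $q_{n+1}=2^{m-l}q_n+o(1)$. Taking upper limits shows that $q_n\to0$. Consequently, $H_n(z)=c_{n,m}(z^m+o(1))$ uniformly on $Q$, which proves the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
We may assume that $f\ne0$. Uniform boundedness gives $\|R(r,A_F)\|\le C/r$ for $r>0$. By \eqref{eq:RF} and \eqref{eq:zero},
\begin{equation}\label{eq:real}
rN_b(r)N_f(r)\le C|\chi(r)|
\end{equation}
for small $r$ with $\chi(r)\ne0$. The zeros of $\chi$ are isolated, so \eqref{eq:real} holds for all small $r$ by continuity.

Let $H(\lambda):=\lambda\chi(\lambda)$. Then $H'''(\lambda)=6\int fba(\lambda-a)^{-4}\,d\nu$. The Cauchy--Schwarz inequality, Lemma~\ref{lem:smooth}, and \eqref{eq:real} give, uniformly for $z\in Q$,
\[
r^3|H'''(rz)|\le Cr^2N_f(r)\Big\|\frac{r|a|\,b}{(r+|a|)^3}\Big\|=o\big(r^2N_f(r)N_b(r)\big)=o(|H(r)|).
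\]
By Lemma~\ref{lem:Poincare} and \eqref{eq:real}, we have $|\chi(\lambda)|\ge c|\lambda|N_b(|\lambda|)N_f(|\lambda|)$ on $S_\eta$ for small $\eta$. The theorem now follows from \eqref{eq:RF} and \eqref{eq:zero}.
\end{proof}

\section{Preservation of stability}\label{sec:pres}
The result of this section concerns an individual feedback and does not assume \eqref{eq:S}.

\begin{theorem}\label{thm:pres}
Suppose that Assumption~\ref{ass} holds, that $F$ is strongly stabilizing, and that $\|R(i\omega,A_F)\|=O(1/|\omega|)$ as $\omega\to0$. Then, for every $\epsilon>0$, there is $\tau^*>0$ such that \eqref{eq:SD} is strongly stable and satisfies \eqref{eq:approx} for every sampling law with lag $\tau^*$.
\end{theorem}

We assume the hypotheses of this theorem throughout the section and exclude the trivial case $f=0$. The Neumann series extends the bound $C/|\lambda|$ from the imaginary axis to small $\lambda$ with $|\re\lambda|\le c|\im\lambda|$. On $\C_0$, we have $\|R(\lambda,A_F)\|\le C/\re\lambda$. After decreasing $\delta$, we thus have $\|R(\lambda,A_F)\|\le C/|\lambda|$ on $S_\eta$ for small $\eta$. As in \eqref{eq:real}, it follows that
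\begin{equation}\label{eq:lower}
|\chi(\lambda)|\ge c|\lambda|N_b(|\lambda|)N_f(|\lambda|)\qquad(\lambda\in S_\eta).
\end{equation}
By \eqref{eq:infty} and \eqref{eq:lower}, the functions \eqref{eq:diff} have finitely many poles in $\overline{\Lambda_\eta}\setminus\{0\}$. By Lemma~\ref{lem:poles}, these have negative real part. We fix $\eta$ so small that there are none.

For a scalar function $H$ holomorphic near $S_\eta$, write
\[
[H](s):=\max_{|\vartheta|\le\theta}|H'(se^{i\vartheta})|,\qquad0<s\le\eta.
\]
We first estimate the variation of
\[
K(\lambda):=\frac\lambda{\chi(\lambda)},\qquad K_x(\lambda):=K(\lambda)w(\lambda)x=\lambda FR_F(\lambda)x .
\]

\begin{lemma}\label{lem:var}
The function $K$ is bounded on $S_\eta$, and $\int_0^\eta[K](s)\,ds<\infty$. For $x\in X$ and $0<r\le\eta$,
\[
\sup_{S_\eta}|K_x|\le C\|x\|,\qquad r[K_x](r)\le C\|x\|,\qquad\int_r^\eta[K_x](s)\,ds\le CN_f(r)\|x\|.
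\]
If $x\in\ran(A_F)$, then $[K_x]$ is bounded.
\end{lemma}
\begin{proof}
Let $\ell:=1/K$. By \eqref{eq:lower}, $|\ell(\lambda)|\ge cN_b(|\lambda|)N_f(|\lambda|)\ge c$, so $K$ is bounded. The Cauchy--Schwarz inequality gives $|\chi'(\lambda)|\le CN_b(|\lambda|)N_f(|\lambda|)$. Therefore
\begin{equation}\label{eq:logder}
|\lambda\ell'(\lambda)|=|\chi'(\lambda)-\ell(\lambda)|\le C|\ell(\lambda)|.
\end{equation}
Integrating $\ell'/\ell$ along circular arcs yields $|\ell(\lambda)|\asymp|\ell(|\lambda|)|$.

Next, $(\lambda^2\ell')'=\lambda\chi''$ and $|\chi''(\lambda)|\le CP(|\lambda|)$, where
\[
P(s):=\int\frac{|fb|}{(s+|a|)^3}\,d\nu,\qquad\int_r^\infty P(s)\,ds\le\tfrac12N_b(r)N_f(r).
\]
Integration along rays gives $s^2[\ell](s)\le r^2[\ell](r)+C\int_r^s\sigma P(\sigma)\,d\sigma$ for $r\le s\le\eta$. We divide by $s^2$ and integrate in $s$ to get
\[
I(r):=\int_r^\eta[\ell](s)\,ds\le r[\ell](r)+C\int_r^\eta P(\sigma)\,d\sigma\le C|\ell(r)|.
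\]
Thus $1+I(s)\le C|\ell(s)|$, and
\[
\int_0^\eta[K](s)\,ds\le C\int_0^\eta\frac{[\ell](s)}{|\ell(s)|^2}\,ds\le C\int_0^\eta\frac{-I'(s)}{(1+I(s))^2}\,ds\le C.
\]

For $\lambda\in S_\eta$ and $s=|\lambda|$, we have
\[
|w(\lambda)x|\le CN_f(s)\|x\|,\qquad|w'(\lambda)x|\le C\int\frac{|fx|}{(s+|a|)^2}\,d\nu\le\frac{CN_f(s)}s\|x\|.
\]
Moreover, $|K(\lambda)|N_f(s)\le C/N_b(s)\le C$, and $|\lambda K'|\le C|K|$ by \eqref{eq:logder}. The first two estimates for $K_x$ follow. For the third, the product rule gives
\[
\int_r^\eta[K_x]\,ds\le CN_f(r)\|x\|\int_r^\eta[K]\,ds+C\int\frac{|fx|}{r+|a|}\,d\nu\le CN_f(r)\|x\|.
\]
Finally, if $x=A_Fz$, then $K_x(\lambda)=\lambda(K_z(\lambda)-Fz)$. Its derivative is bounded by the first two estimates for $K_z$.
\end{proof}

The next lemma carries such estimates over to the time domain.

\begin{lemma}\label{lem:contour}
Let $H$ be holomorphic near $\overline{\Lambda_\eta}\setminus\{0\}$, with $|H(\lambda)|\le M/(1+|\lambda|^2)$ on this set. Then, for $t>0$,
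\[
\Big|\frac1{2\pi i}\int_{1+i\R}e^{\lambda t}H(\lambda)\,d\lambda\Big|\le CMe^{-\beta t}+C\int_0^\eta s[H](s)e^{st\cos\theta}\,ds .
\]
\end{lemma}
\begin{proof}
The bound on $H$ lets us move the contour to $\Gamma$. The vertical half-lines contribute at most $CMe^{-\beta t}$. On the two segments, we replace $H(se^{\pm i\theta})$ by $H(s)$, making an error of at most $\theta s[H](s)$. What remains is
\[
\frac1\pi\int_0^\eta H(s)E'(s)\,ds,\qquad E(s):=\frac1t\im\exp(ste^{i\theta}).
\]
Since $|E(s)|\le se^{st\cos\theta}$, an integration by parts finishes the proof.
\end{proof}

Let $h$, $Y$, and $p$ be the inverse Laplace transforms of the first three functions in \eqref{eq:diff}, in that order.

\begin{lemma}\label{lem:kernels}
We have $\dot h\in L^1(0,\infty)$, and $p$ is bounded. For every $x\in X$, there is a function $q_x$ such that $e^{\beta t}q_x(t)$ is nondecreasing and
\[
|\dot Y(t)x|+e^{-\beta t}\|x\|\le q_x(t)\le C\|x\|,\qquad\big(\|p(\cdot)\|*q_x\big)(t)\le C\|x\|\qquad(t\ge0).
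\]
If $x\in\ran(A_F)$, then $q_x\in L^1(0,\infty)$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:contour} to $K-\lambda/\wt\chi$ and to $K_x-\lambda\wt wx/\wt\chi$. By Lemmas~\ref{lem:model} and~\ref{lem:var}, we may take $M=C$ and $M=C\|x\|$, respectively. On $S_\eta$, the derivatives of the subtracted terms are bounded by $C$ and $C\|x\|$. Note that
\begin{equation}\label{eq:min}
\int_0^tse^{s\sigma\cos\theta}\,d\sigma\le C\min\{1,st\}.
\end{equation}
The first application therefore gives $\int_0^\infty|\dot h|\,dt\le C+C\int_0^\eta[K]\,ds<\infty$. The second shows that, for a suitable $C$,
\[
q_x(t):=Ce^{-\beta t}\|x\|+C\int_0^\eta s\big([K_x](s)+\|x\|\big)e^{st\cos\theta}\,ds
\]
dominates $|\dot Y(t)x|+e^{-\beta t}\|x\|$. All decay rates in this formula are at most $\beta$, so $e^{\beta t}q_x(t)$ is nondecreasing. By Lemma~\ref{lem:var} and \eqref{eq:min}, $q_x$ is integrable when $x\in\ran(A_F)$. For general $x$, the same facts give
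\begin{equation}\label{eq:q}
q_x(t)\le\frac{C\|x\|}{1+t},\qquad\int_0^tq_x(\sigma)\,d\sigma\le CN_f(r(t))\|x\|.
\end{equation}
For the second estimate, split the $s$-integral at $r(t)$ and use $N_f(r(t))\ge N_f(\eta)>0$.

To estimate $p(t)$, we use the contour $\Gamma_r$ with $r=r(t)$. By \eqref{eq:zero}, \eqref{eq:lower}, and the monotonicity of $sN_f(s)\le\|f\|$, we have $\|v/\chi-\wt v/\wt\chi\|\le C/(rN_f(r))$ on $\Gamma_r\cap S_\eta$. Hence \eqref{eq:length} yields
\[
\|p(t)\|\le Ce^{-\beta t}+\frac C{N_f(r(t))}\le\frac C{N_f(r(t))}\le C,
\]
where we used $N_f(r(t))\le C(1+t)$. Combining this with \eqref{eq:q}, we conclude that
\[
\big(\|p(\cdot)\|*q_x\big)(t)\le\frac C{N_f(r(t/2))}\int_0^{t/2}q_x\,d\sigma+C\int_{t/2}^tq_x\,d\sigma\le C\|x\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pres}]
\emph{Step 1: the effect of an input error.}
Let $x$ solve \eqref{eq:plant} with an exponentially bounded input $u=y+\xi$, where $y:=Fx$. By \eqref{eq:Laplace} and uniqueness of Laplace transforms,
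\begin{align}
y&=\wt Yx^0+Yx^0+\wt h*\xi+h*\xi,\label{eq:y}\\
x-T_{BF}(\cdot)x^0&=b\,\big(j*(\xi+\wt h*\xi)\big)+p*\xi.\notag
\end{align}
Define $\xi^\sharp(t):=\sup_{0\le s\le t}e^{-\beta(t-s)}|\xi(s)|$. This is the least majorant of $|\xi|$ that becomes nondecreasing when multiplied by $e^{\beta t}$. Since $\beta\le\alpha/4$, we have $|\wt h*\xi|\le\xi^\sharp$ and $|j*(\xi+\wt h*\xi)|\le2J\xi^\sharp$. Therefore
\begin{equation}\label{eq:state}
\|x(t)-T_{BF}(t)x^0\|\le C\xi^\sharp(t)+\big(\|p(\cdot)\|*|\xi|\big)(t).
\end{equation}

\emph{Step 2: the sampling error.}
Now let $x$ solve \eqref{eq:SD} with lag $\tau\le1$, so that $\xi=y\circ\varsigma-y$. Put $q:=q_{x^0}$ and $k:=|\dot h|$. Both $q$ and $k*\xi^\sharp$ become nondecreasing when multiplied by $e^{\beta t}$. Also, $(h*\xi)'=\dot h*\xi$ because $h(0)=0$. For $0\le s\le t\le s+\tau$, the terms of \eqref{eq:y} thus satisfy
\begin{align*}
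|\wt Y(t)x^0-\wt Y(s)x^0|&\le\gamma_1(\tau)q(t),&|Y(t)x^0-Y(s)x^0|&\le\tau e^\beta q(t),\\
|(\wt h*\xi)(t)-(\wt h*\xi)(s)|&\le\gamma_2(\tau)\xi^\sharp(t),&|(h*\xi)(t)-(h*\xi)(s)|&\le\tau e^\beta(k*\xi^\sharp)(t).
\end{align*}
Here, with $\wt h$ extended by zero to negative times,
\[
\gamma_1(\tau):=\sup_{0\le s\le t\le s+\tau}e^{\beta t}\|\wt Y(t)-\wt Y(s)\|,\qquad\gamma_2(\tau):=\sup_{0\le\sigma\le\tau}\int_0^\infty e^{\beta t}|\wt h(t)-\wt h(t-\sigma)|\,dt .
\]
Both tend to zero with $\tau$, by Lemma~\ref{lem:model}~b) and continuity of translation in $L^1$. Taking $s=\varsigma(t)$ and using the minimality of $\xi^\sharp$, we obtain
\begin{equation}\label{eq:gain}
\xi^\sharp\le\gamma(\tau)\big(q+\xi^\sharp+k*\xi^\sharp\big),
\end{equation}
where $\gamma(\tau):=\gamma_1(\tau)+\gamma_2(\tau)+\tau e^\beta$ does not depend on $\varsigma$ or $x^0$.

Let $\tau$ be so small that $\gamma(\tau)(1+\|k\|_{L^1})\le1/2$. We take $L^\infty$ and $L^1$ norms in \eqref{eq:gain} over a bounded interval $[0,t_*]$, absorb the last two terms, and let $t_*\to\infty$. We do the same in $L^\infty$ after convolving \eqref{eq:gain} with $\|p(\cdot)\|$. By Lemma~\ref{lem:kernels}, this gives
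\[
\|\xi^\sharp\|_{L^\infty}+\big\|\,\|p(\cdot)\|*\xi^\sharp\big\|_{L^\infty}\le C\gamma(\tau)\|x^0\|,\qquad\|\xi^\sharp\|_{L^1}\le2\gamma(\tau)\|q\|_{L^1}.
\]
The first estimate and \eqref{eq:state} prove \eqref{eq:approx} for small $\tau$.

\emph{Step 3: convergence.}
By \eqref{eq:approx}, the maps $x^0\mapsto x(t)$ are uniformly bounded. By Lemma~\ref{lem:poles}, it is then enough to consider $x^0\in\ran(A_F)$. In this case $\xi^\sharp\in L^1$, and $\xi^\sharp(t)\le e^\beta\int_t^{t+1}\xi^\sharp\,ds\to0$. Apply \eqref{eq:state} to the trajectory $x(t_*+\cdot)$, whose input error is $\xi(t_*+\cdot)$. Since $T_{BF}$ is strongly stable and $p$ is bounded,
\[
\limsup_{t\to\infty}\|x(t)\|\le C\sup_{s\ge t_*}|\xi(s)|+C\int_{t_*}^\infty|\xi(s)|\,ds .
\]
The right side tends to zero as $t_*\to\infty$.
\end{proof}

\section{Loss of stability}\label{sec:loss}
It remains to prove that the shell condition is necessary.

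\begin{theorem}\label{thm:loss}
Let the plant satisfy Assumption~\ref{ass} and be strongly stabilizable, and suppose that \eqref{eq:S} fails. Then there is a strongly stabilizing $F$ with
\begin{equation}\label{eq:A4}
\sigma(A_F)\cap i\R=\{0\},\qquad\sup_{|\omega|>1}\|R(i\omega,A_F)\|<\infty,
\end{equation}
such that $\Delta(\tau)$ has infinitely many eigenvalues of modulus greater than $1$ for every sufficiently small $\tau>0$.
\end{theorem}

We assume the hypotheses of this theorem until its proof is complete. The plan is to place eigenvalues of $A_F$ just to the left of the imaginary axis, in such a way that sampling pushes them across it. The first lemma locates the parts of the spectrum on which the feedback will act.

\begin{lemma}\label{lem:cell}
As $r\downarrow0$, we have $N_b(r)\to\infty$ and $rN_b(r)\to0$. For every $\varepsilon>0$, there are $c_1>0$ and $\zeta\notin\Sigma_{\pi/2+\delta}$ with $|\zeta|=1$ such that
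\begin{equation}\label{eq:cell}
\int_{\{|a-r\zeta|\le\varepsilon r\}}|b|^2\,d\nu\ge c_1r^2N_b(r)^2
\end{equation}
for arbitrarily small $r>0$.
\end{lemma}
\begin{proof}
By Remark~\ref{rem:compare}, $N_b$ is unbounded. The left side of \eqref{eq:S} tends to zero, so a positive limit of $rN_b(r)$ would also imply \eqref{eq:S}.

There are arbitrarily small $s$ with $\int_{\{s\le|a|<2s\}}|b|^2\,d\nu\ge cs^2N_b(s)^2$. For small $s$, (H1) shows that on this shell $a/s$ lies in the compact set $\{1\le|z|\le2\}\setminus\Sigma_{\pi/2+\delta}$. Cover this set by finitely many discs $\{|z-z_l|<\varepsilon|z_l|\}$ centered in it. One of them carries a fixed fraction of the integral for arbitrarily small $s$. Take $\zeta:=z_l/|z_l|$ and $r:=|z_l|s$, and use $rN_b(r)\le2sN_b(s)$.
\end{proof}

Let $Q_0:=(\sigma(A)\cap\overline{\C_0})\setminus\{0\}$, which is a finite set of isolated eigenvalues. Suppose that $z\in Q_0\cup\{0\}$ and that $\psi\in X$ is supported in $\{a=z\}$ with $\int\psi b\,d\nu=0$. By \eqref{eq:mild}, $\int\psi x(t)\,d\nu=e^{zt}\int\psi x^0\,d\nu$ for every input. Stabilizability therefore forces $\psi=0$.

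Consequently, each $z\in Q_0$ has a one-dimensional eigenspace, in which $b$ has a nonzero component. Since $rN_b(r)\to0$, the function $b$ vanishes on $\{a=0\}$, and hence $a\ne0$ almost everywhere. By partial fractions, there is $f_0\in X$, supported in $\{a\in Q_0\}$, with characteristic function
\[
\chi_0(\lambda)=\prod_{z\in Q_0}\frac{\lambda+1}{\lambda-z}.
\]

The second lemma describes how sampling changes the characteristic equation.

\begin{lemma}\label{lem:char}
Let $F$ be given. For small $\tau>0$, there are holomorphic functions $\Xi_\tau$ on $\D_{\alpha/2}$ with $\lim_{\tau\downarrow0}\Xi_\tau(0)=1/2$ and the following property. If $\lambda\in\C_0$ is sufficiently close to $0$ and
\[
\chi(\lambda)+\tau\lambda\,\Xi_\tau(\lambda)=0,
\]
then $e^{\tau\lambda}$ is an eigenvalue of $\Delta(\tau)$.
\end{lemma}
\begin{proof}
The function $\varphi(z):=(e^z-1)^{-1}-z^{-1}$ is holomorphic on $\D_{2\pi}\cup\C_0$. It satisfies $\varphi(0)=-1/2$, and $|\varphi(z)|\le2/\re z$ on $\C_0$. For $\tau<\min\{1,1/L,1/\alpha\}$ and $|\lambda|<\alpha/2$, define
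\[
\Xi_\tau(\lambda):=1+\varphi(\tau\lambda)-\int fb\,\frac{\varphi(\tau\lambda-\tau a)-\varphi(\tau\lambda)}a\,d\nu .
\]
Where $|\tau a|\le1$, the quotient has modulus at most $C\tau\le2C/(1+|a|)$. Where $|\tau a|>1$, \eqref{eq:L} gives $\re(\lambda-a)\ge|\re a|/2\ge\alpha/2$, so its modulus is at most $4/|\re a|+C/|a|$. In both cases it is bounded by $C/(1+|\re a|)$, and it tends to zero pointwise as $\tau\downarrow0$. By (H2) and dominated convergence, $\Xi_\tau$ is holomorphic and $\Xi_\tau(0)\to1/2$.

Let $\re\lambda>0$ be smaller than every positive real part of a point of $Q_0$. Then $|e^{\tau\lambda}-e^{\tau a}|$ is bounded away from zero on $\Omega$, so
\[
x^0:=\frac{b\,(e^{\tau a}-1)}{a\,(e^{\tau\lambda}-e^{\tau a})}\in X.
\]
We use the elementary identities
\[
\frac z{1-e^{-z}}=1+z\big(1+\varphi(z)\big),\qquad\frac z{1-e^{-z}}\cdot\frac{e^s-1}{s(e^z-e^s)}=\frac1{z-s}+z\,\frac{\varphi(z-s)-\varphi(z)}s
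\]
with $z=\tau\lambda$ and $s=\tau a$. They give
\[
\frac{\tau\lambda}{1-e^{-\tau\lambda}}\,(1-Fx^0)=\chi(\lambda)+\tau\lambda\,\Xi_\tau(\lambda).
\]
If the right side vanishes, then $Fx^0=1$, and hence $\Delta(\tau)x^0=e^{\tau\lambda}x^0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Steps 1 and 2 construct $F$ so that $\chi$ is an explicit infinite product. Step 3 proves that $F$ is strongly stabilizing, and Step 4 shows that sampling destabilizes it.

\emph{Step 1: the factors.}
Fix $\varepsilon\in(0,1/10]$, sufficiently small in terms of $\delta$. The constants implicit in $O(\varepsilon)$ below depend only on $\delta$. Take $\zeta$ from Lemma~\ref{lem:cell}. Choose radii $r_k$, $k\ge1$, that satisfy \eqref{eq:cell}, with $r_1\le\varepsilon$, $4r_1<|z|$ for $z\in Q_0$, and
\begin{equation}\label{eq:rk}
r_{k+1}\le r_k^3,\qquad N_b(r_{k+1})\ge4N_b(r_k),\qquad r_{k+1}N_b(r_{k+1})\le\tfrac14r_kN_b(r_k).
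\end{equation}
Let $\sigma_k\in\{1,-1\}$. These signs will be chosen in Step 4; until then they are arbitrary. Define
\[
\mu_k:=i\sigma_kr_k-r_k^3,\qquad Q_k:=\{z\in\sigma(A):|z-r_k\zeta|\le\varepsilon r_k\},\qquad G_k(\lambda):=\int_{\{a\in Q_k\}}\frac{|b|^2}{\lambda-a}\,d\nu,
\]
and $m_k:=\int_{\{a\in Q_k\}}|b|^2\,d\nu$. For small $\varepsilon$, we have $|\arg\mu_k|\le\pi/2+\delta/4$.

For $\lambda\in\overline{\Sigma_\theta}$, we have $|\lambda-r_k\zeta|\asymp|\lambda|+r_k$, and hence $\lambda-z=(\lambda-r_k\zeta)(1+O(\varepsilon))$ for $z\in Q_k$. In particular, $G_k(\mu_k)=m_k(1+O(\varepsilon))/(\mu_k-r_k\zeta)$. Put
\[
f_k:=\frac{\bar b\,1_{\{a\in Q_k\}}}{G_k(\mu_k)},\qquad\text{so that}\quad\|f_k\|\le\frac{Cr_k}{\sqrt{m_k}}\le\frac C{N_b(r_k)}
\]
by \eqref{eq:cell}. Its characteristic function is $\chi_k=1-G_k/G_k(\mu_k)$. On $\overline{\Sigma_\theta}$,
\begin{equation}\label{eq:factor}
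\chi_k(\lambda)=\frac{\lambda-\mu_k}{G_k(\mu_k)}\int_{\{a\in Q_k\}}\frac{|b|^2\,d\nu}{(\lambda-a)(\mu_k-a)}=\frac{\lambda-\mu_k}{\lambda-r_k\zeta}\,\big(1+O(\varepsilon)\big).
\end{equation}
Thus $\chi_k(0)=(i\sigma_k/\zeta)(1+O(\varepsilon))$ has modulus in $[1/2,2]$. The definition of $G_k$ also gives
\begin{equation}\label{eq:far}
|\chi_k(\lambda)-1|\le\frac{Cr_k}{|\lambda|}\quad(|\lambda|\ge2r_k),\qquad|\chi_k(\lambda)-\chi_k(0)|\le\frac{C|\lambda|}{r_k}\quad(|\lambda|\le r_k/2).
\end{equation}

\emph{Step 2: the product.}
Set $d_k:=\prod_{l=0}^{k-1}\chi_l(0)$. Then $|d_l|\le2^{|l-k|}|d_k|$ for $k,l\ge1$, and $c2^{-k}\le|d_k|\le C2^k$. For $k\ge2$, let
\[
\mathcal A_k:=\{\lambda:\sqrt{r_kr_{k+1}}\le|\lambda|\le\sqrt{r_{k-1}r_k}\,\}\supset\{\lambda:r_k/10\le|\lambda|\le10r_k\}.
\]
On $\mathcal A_k$, the sums $\sum_{l>k}r_l/|\lambda|$ and $\sum_{1\le l<k}|\lambda|/r_l$ tend to zero as $k\to\infty$. By \eqref{eq:far},
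\begin{equation}\label{eq:others}
\prod_{0\le l\le n,\ l\ne k}\chi_l(\lambda)=d_k\big(1+o(1)\big)\qquad(k\to\infty),
\end{equation}
uniformly for $\lambda\in\mathcal A_k$ and $k\le n\le\infty$.

Suppose that $f_{\rm I}$ and $f_{\rm II}$ are supported where $a$ lies in two disjoint compact sets, and let $\chi_{\rm I}$ and $\chi_{\rm II}$ be their characteristic functions, each defined off its own compact set. Then $\chi_{\rm II}(a)f_{\rm I}+\chi_{\rm I}(a)f_{\rm II}$ has the characteristic function $\chi_{\rm I}\chi_{\rm II}$. This follows from Fubini's theorem and
\[
\frac1{(\lambda-z)(\lambda-z')}=\frac1{z-z'}\Big(\frac1{\lambda-z}-\frac1{\lambda-z'}\Big).
\]
By induction, $\sum_{k=0}^nf_k\prod_{0\le l\le n,\,l\ne k}\chi_l(a)$ has the characteristic function $\prod_{k=0}^n\chi_k$. Each summand converges in $X$ as $n\to\infty$, by \eqref{eq:far}. For large $k$, its norm is at most $C|d_k|/N_b(r_k)\le C2^{-k}$, by \eqref{eq:others}. Hence
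\[
f:=\sum_{k=0}^\infty f_k\prod_{l\ne k}\chi_l(a)\in X\qquad\text{has the characteristic function}\qquad\chi=\prod_{k=0}^\infty\chi_k .
\]
Let $F$ be the corresponding feedback. By \eqref{eq:factor}, the zeros of this product in $\overline{\Sigma_\theta}\setminus\{0\}$ are exactly the $\mu_k$, and they are simple. Each point of $Q_0$ is a pole of $\chi$.

\emph{Step 3: strong stability in continuous time.}
The bounds on the summands of $f$ give
\[
rN_f(r)\le Cr+C\sum_{l\ge1}\frac{|d_l|}{N_b(r_l)}\min\{1,r/r_l\}.
\]
Let $r_{k+1}\le r\le r_k$ and multiply by $N_b(r)$. For $l>k$, use $N_b(r)\le N_b(r_{k+1})$. For the other terms, use $rN_b(r)\le r_kN_b(r_k)$. By \eqref{eq:rk},
\[
rN_b(r)N_f(r)\le C4^{-k}+C\sum_{l\ge1}4^{-|l-k|}|d_l|\le C|d_k|.
\]
Since $|d_{k-1}|\le2|d_k|$, this bound holds for $r=|\lambda|$ whenever $\lambda\in\mathcal A_k$. Together with \eqref{eq:RF}, \eqref{eq:zero}, \eqref{eq:factor}, and \eqref{eq:others}, it yields for large $k$
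\begin{equation}\label{eq:resk}
\|R_F(\lambda)\|\le\frac C{|\lambda|}\cdot\frac{|\lambda|+r_k}{|\lambda-\mu_k|}\qquad(\lambda\in\mathcal A_k\cap\overline{\Sigma_\theta}).
\end{equation}
In particular, the residues $P_k$ of $R_F$ at $\mu_k$ are uniformly bounded.

Let $z\in Q_0$, and let $\Pi$ be the projection onto its eigenspace. The residues of $R(\cdot,A)$, $v$, $w$, and $\chi$ at $z$ are $\Pi$, $\Pi b$, $F\Pi$, and $-F\Pi b\ne0$. Since $\Pi$ has rank one, $(\Pi b)F\Pi=(F\Pi b)\Pi$. The singular parts in \eqref{eq:RF} therefore cancel at $z$. Thus $R_F$ has no poles in $\overline{\C_0}\setminus\{0\}$. For large $k$, $\mu_k$ is an eigenvalue of $A_F$ with eigenvector $v(\mu_k)$, so $0\in\sigma(A_F)$. With \eqref{eq:infty}, this proves \eqref{eq:A4}.

Choose $\eta$ so small that \eqref{eq:resk} applies throughout $S_\eta$ and that $\sigma(A)\cap\overline{\Lambda_\eta}\subset Q_0\cup\{0\}$. We also arrange that no $\mu_k$ lies on $\Gamma$. Given $t\ge1$, pick $r\in[r(t)/4,r(t)]$ with $r/r_k\notin(1/2,2)$ for all $k$. This is possible because $r_{k+1}\le r_k/100$. By Lemma~\ref{lem:model} and the residue theorem,
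\[
T_{BF}(t)=\wt T(t)+\frac1{2\pi i}\int_{\Gamma_r}e^{\lambda t}\big(R_F(\lambda)-\wt R(\lambda)\big)\,d\lambda+\sum_{\mu_k\in\Lambda_\eta,\ |\mu_k|>r}e^{\mu_kt}P_k .
\]
By \eqref{eq:resk}, $\|R_F-\wt R\|\le C/r$ on $\Gamma_r\cap S_\eta$. Hence the integral is bounded uniformly in $t$, by \eqref{eq:length} and Lemma~\ref{lem:model}~a). If the sum is not empty, let $n$ be its largest index. Then $r_n\ge r$ and $rt\ge\eta/8$, so the norm of the sum is at most
\[
C\sum_{k=1}^ne^{-r_k^3t}\le C+C\sum_{k=1}^{n-1}e^{-r_{k+1}t}\le C+C\sum_{l\ge0}e^{-2^l\eta/8}.
\]
Thus $T_{BF}$ is uniformly bounded.

Suppose that $ax+bFx=0$. If $Fx\ne0$, then $N_b(r)\le\|x\|/|Fx|$ for all $r$, contrary to Lemma~\ref{lem:cell}. Hence $ax=0$, and so $x=0$. By Theorem~\ref{thm:ABLV}, $F$ is strongly stabilizing.

\emph{Step 4: instability under sampling.}
Put $s_k:=-\mu_k/\chi'(\mu_k)$. By \eqref{eq:factor}, \eqref{eq:others}, and $d_k=d_{k-1}\chi_{k-1}(0)$,
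\[
s_k=r_k^2\,\frac{\sigma_{k-1}(1+i\sigma_k\zeta)\,\zeta}{i\,d_{k-1}}\,\big(1+O(\varepsilon)\big)\big(1+o(1)\big).
\]
Thus $|s_k|\asymp r_k^2/|d_k|$. Since $r_k\le10^{-3^{k-1}}$, it follows that
\begin{equation}\label{eq:scales}
r_k^3=o(|s_k|),\qquad|s_k|=o(r_k).
\end{equation}
Because $(1+i\zeta)\overline{(1-i\zeta)}=2i\re\zeta\ne0$, the arguments of the four numbers $\pm(1\pm i\zeta)$ are spaced by $\pi/2$. The number $d_{k-1}$ depends only on $\sigma_1,\dots,\sigma_{k-2}$. For $k=2,4,6,\dots$, we can therefore choose the pair $(\sigma_{k-1},\sigma_k)$ so that the fraction above has its argument in $[-\pi/4,\pi/4]$. As $\varepsilon$ is small, $|\arg s_k|\le\pi/3$ for all large even $k$. This completes the definition of $F$.

By Lemma~\ref{lem:char}, there is $\tau^*>0$ such that $\Xi_\tau(0)\in\Sigma_{\pi/12}$ for $0<\tau<\tau^*$. Fix such a $\tau$. On a disc $|\lambda-\mu_k|\le cr_k$, \eqref{eq:factor} and \eqref{eq:others} give $|\chi|\le C|d_k|$. By Cauchy's estimates, for $z$ in a bounded set and large $k$,
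\[
\chi(\mu_k+s_kz)=-\mu_kz+O\big(|d_k||s_k|^2/r_k^2\big)=-\mu_kz+O(|s_k|).
\]
Using \eqref{eq:scales}, we find that
\[
-\frac{\chi(\lambda)+\tau\lambda\,\Xi_\tau(\lambda)}{\mu_k}\bigg|_{\lambda=\mu_k+s_kz}\longrightarrow z-\tau\,\Xi_\tau(0)\qquad(k\to\infty)
\]
locally uniformly in $z$. By Hurwitz's theorem, $\chi(\lambda)+\tau\lambda\,\Xi_\tau(\lambda)$ has zeros
\[
\lambda_k=\mu_k+s_k\big(\tau\,\Xi_\tau(0)+o(1)\big).
\]
For large even $k$, the second term has its argument in $[-5\pi/12,5\pi/12]$. By \eqref{eq:scales}, its real part then exceeds $r_k^3=-\re\mu_k$, so $\re\lambda_k>0$. Since $\lambda_k\to0$, Lemma~\ref{lem:char} provides infinitely many eigenvalues $e^{\tau\lambda_k}$ of $\Delta(\tau)$ outside the closed unit disc.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A strongly stable semigroup is uniformly bounded. Under \eqref{eq:S}, Theorem~\ref{thm:res} therefore shows that every strongly stabilizing $F$ satisfies the hypotheses of Theorem~\ref{thm:pres}. This proves a). Part b) follows from Theorem~\ref{thm:loss} by taking an unstable eigenvector of $\Delta(\tau)$ as the initial state.
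\end{proof}

We end the section with three examples. In each of them, $A$ is self-adjoint, nonpositive, and injective. Hence (H1) holds, and $F=0$ is strongly stabilizing.

\begin{example}
Let $X=\ell^2$ and $a(n)=-1/n$, the model operator of \cite{W21}. Take $b_n=n^{-p}$ with $p>1/2$. The left side of \eqref{eq:S} is of order $r^{2p-1}$. The quantity $r^2N_b(r)^2$ is of order $r^{2p-1}$ for $p<3/2$, of order $r^2\log(1/r)$ for $p=3/2$, and of order $r^2$ for $p>3/2$. Thus all strongly stabilizing feedbacks survive fast sampling exactly when $p\ge3/2$.

Now take $b_n=n^{-1/2}/\log(n+1)$, which lies in the range of no positive power of $-A$. The left side of \eqref{eq:S} is of order $\log^{-2}(1/r)$, while
\[
r^2N_b(r)^2\ge\frac14\sum_{n\ge1/r}b_n^2\ge\frac c{\log(1/r)}.
\]
So \eqref{eq:S} holds for this vector as well.
\end{example}

\begin{example}
Consider the heat equation on $\R^d$ with a control profile in $L^1\cap L^2$ whose integral is nonzero. Here $A$ has no eigenvectors. After the Fourier transform, $a(\omega)=-|\omega|^2$, and $b$ is continuous with $b(0)\ne0$. The left side of \eqref{eq:S} is of order $r^{d/2}$. The quantity $r^2N_b(r)^2$ is of order $r^{d/2}$ for $d\le3$, $r^2\log(1/r)$ for $d=4$, and $r^2$ for $d\ge5$. All strongly stabilizing feedbacks therefore survive fast sampling if and only if $d\ge4$.
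\end{example}

\begin{example}
Consider the heat equation with the input as Dirichlet boundary value. On the half-line, the sine transform gives $a(\omega)=-\omega^2$ and $b(\omega)=\sqrt{2/\pi}\,\omega$, which satisfies (H2). Both quantities in \eqref{eq:S} are of order $r^{3/2}$, so Theorem~\ref{thm:main}~b) applies.

On the exterior of the unit ball in $\R^d$, $v(r)$ is the decaying solution of $\nabla^2v=rv$ that equals $1$ on the sphere. For $d\ge5$, the maximum principle gives $0\le v(r)\le|\cdot|^{2-d}\in L^2$. Hence $N_b$ is bounded, and Theorem~\ref{thm:main}~a) applies.
\end{example}

\section{Concluding remarks}\label{sec:conc}
For strongly stabilizable single-input plants satisfying Assumption~\ref{ass}, the shell condition decides whether all strongly stabilizing feedbacks tolerate fast sampling. The answer is the same for periodic sampling and for arbitrary sampling laws. The admissible lag depends on the feedback. When the condition fails, Theorem~\ref{thm:pres} still identifies individual feedbacks that are robust.

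Our proofs use the scalar characteristic function and the spectral theorem, so they do not cover several inputs or general nonnormal generators. Moreover, the feedback of Section~\ref{sec:loss} need not be real when the plant is. We do not know whether the shell condition remains necessary if only real feedbacks are admitted.

\end{document}
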